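# Communication Cannot Replace Shared Centers: Minimax Rates for Distributed Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed kernel regression, a client can evaluate the kernel only on inputs that it holds. Globally shared Nyström centers relax this restriction, but it has not been known how far a better algorithm could go without them. We determine, up to logarithmic factors, the minimax risk over all kernel methods in which $N$ samples are split into subsets of size $n$ and $M$ inputs are shared. Labels and available kernel values may be exchanged without limit, and the predictor is arbitrary. Under the standard regularity, capacity and compatibility assumptions, with exponents $r$, $\gamma$ and $\alpha$, the minimax risk is

$$N^{-\frac{2r}{2r+\gamma}}+\min\big\{M^{-2r/\gamma},\ n^{-2r/\beta}\big\},\qquad \beta=\min\{\alpha,\,2r+\gamma\}.$$

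For uniformly sampled centers, the second term becomes $(n+M)^{-2r/\beta}$. The results cover both the attainable and the non-attainable case. They show that the optimal rate requires either few partitions or many shared centers, and that either one suffices. When $2r+\gamma\le\alpha$, clients that share no inputs gain at most a logarithmic factor over a single client.

## 1. Introduction

Kernel ridge regression (KRR) attains the minimax rate $N^{-2r/(2r+\gamma)}$ using the whole kernel matrix (Caponnetto and De Vito, 2007). Its scalable variants use parts of this matrix. Distributed KRR (DKRR) uses the diagonal blocks that belong to $m$ clients (Zhang et al., 2015; Lin et al., 2017). Nyström approximation uses $M$ columns (Rudi et al., 2015). Li et al. (2023) argued that diagonal blocks miss the global structure of the data, and proposed `DNyström`, in which all clients receive the same $M$ centers. Their optimal rates require both an upper bound on $m$ and a lower bound on $M$.

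These guarantees concern one estimator, so they leave its motivation unproved. 1) A limit on $m$ might be a defect of averaging, which debiasing or further rounds could remove. 2) The diagonal blocks contain $Nn$ kernel values, which together might already hold the global information. 3) Multi-round methods that allow more clients also use inputs common to all clients (Lin et al., 2020; Yin et al., 2021; Park et al., 2024), so it is unclear whether the gain comes from the rounds or from the inputs. The distinction matters, because a shared center is a raw record that leaves its owner. We therefore ask for the best accuracy that any kernel method can reach with $n$ samples per client and $M$ shared inputs.

### 1.1 Contributions

**1) On the statistical front: a lower bound for all protocols.** We prove a floor on the risk that depends on the number of clients only through logarithms (Theorem 9). It allows unlimited rounds, adaptive and label-dependent centers, and predictors outside the kernel space.

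**2) On the algorithmic front: matching upper bounds.** The floor is attained, up to logarithms, for all $r\in(0,1]$ and $0<\gamma\le\alpha\le1$ (Theorem 13). The restriction $2r+\gamma\ge\alpha$ is not needed. These bounds are assembled from known tools.

**3) On the sharing front: a necessary and sufficient condition.** In the range studied by Li et al. (2023), the optimal rate is attainable exactly when at least one of their two conditions holds, up to logarithms (Corollary 14).

**4) Proof technique.** We prove an exact identity for partially observed Gaussian Gram matrices (Lemma 20). It replaces the score in a van Trees argument by its product with $O(\log N)$ small random matrices. This cancels the growth of information with the number of clients.

### 1.2 Related Work

**1) Distributed learning.** Sufficient conditions on $m$ were given by Zhang et al. (2015), Lin et al. (2017), Lin and Cevher (2020) and Yin et al. (2020). Shang and Cheng (2017) and Liu et al. (2018) proved limits on $m$ for the averaged KRR estimator. Zhu and Lafferty (2018) and Szabó and van Zanten (2020) proved lower bounds under bit budgets, which we do not impose.

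**2) Nyström approximation.** Alaoui and Mahoney (2015) and Rudi et al. (2015, 2018) showed that the effective dimension controls the number of centers. We select centers by the adaptive sampling of Deshpande et al. (2006); see also Chen et al. (2025). Guarantees for a Nyström forecaster without a compatibility assumption appear in Jézéquel et al. (2019).

**3) Limited access to the kernel matrix.** The closest lower bounds are those of Cesa-Bianchi et al. (2015), for optimizing the learning objective, and Fernández et al. (2019), for approximating the KRR coefficients. Both study budgets of kernel evaluations.

**4) Proof ingredients.** Moment matching through polynomial approximation is a standard source of lower bounds (Cai and Low, 2011; Wu and Yang, 2019). Kong and Valiant (2018) used products along paths in a Gram matrix to estimate spectral moments. We also use the van Trees argument (Gill and Levit, 1995) and integration by parts for the Wishart law (Haff, 1979).

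## 2. Distributed Learning with Shared Centers

Let $(x_i,y_i)_{i=1}^N$ be i.i.d. from a distribution $\rho$ on $\mathcal X\times[-1,1]$. Let $K$ be a measurable kernel with $K(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$, and write $K_x=K(x,\cdot)$. The indices are split in advance into sets $D_1,\dots,D_m$ of size $n=N/m$. Throughout, $0\le M\le N$ and $\ell=\lceil\log_2N\rceil$, and $\mathcal T$ denotes clipping to $[-1,1]$.

### 2.1 Kernel Protocols

**Definition 1 (Protocol)** *For $A\subseteq[N]$, the view $\mathcal O(A)$ consists of*

- *all labels $y_1,\dots,y_N$;*
- *$K(x_i,x_{i'})$ for all $i,i'$ on the same client;*
- *$K(x_i,x_a)$ for all $i\in[N]$ and $a\in A$.*

*An adaptive protocol with $M$ centers starts from $A=\emptyset$. In each of $M$ steps it adds at most one index to $A$, chosen as a measurable function of $\mathcal O(A)$ and an independent random seed. Its prediction $\widehat f(x)$ is a measurable function of the seed, the final view, $K(x,x)$ and $(K(x,x_i))_{i\le N}$. The protocol is oblivious if the indices depend only on the seed, as in uniform sampling.*

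**Remark 2 (Scope)** The view pools everything that the clients could tell one another, so rounds and message lengths are unrestricted. DKRR, averaged spectral and gradient methods, and Nyström approximation with local centers are protocols with $M=0$. `DNyström` with uniform sampling is oblivious. Recursive leverage score sampling is adaptive, with its intermediate centers counted in $M$. Public inputs drawn from $\rho_X$ can be treated as oblivious centers held by extra clients. The one restriction is that inputs are accessed through the kernel. Some such restriction is needed, since otherwise a message could simply encode the inputs.

### 2.2 Nyström Least Squares with Shared Centers

**Algorithm 1**

**Require:** a pool $U\subseteq[N]$, a batch size $B$ and a number of rounds $T$.

1. Set $A=\emptyset$.
2. Repeat $T$ times. For $i\in U$, compute the residual $K(x_i,x_i)-\mathbf K_{iA}\mathbf K_{AA}^\dagger\mathbf K_{Ai}$. Unless all residuals vanish, draw $B$ indices independently with probabilities proportional to them, and add these to $A$.
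3. Client $j$ sends $\mathbf K_{D_jA}^\top\mathbf K_{D_jA}$ and $\mathbf K_{D_jA}^\top\boldsymbol y_{D_j}$.
4. The server finds a minimizer $\widehat f_A$ of $\sum_{i\le N}(f(x_i)-y_i)^2$ over $\mathcal H_A=\operatorname{span}\{K_{x_a}:a\in A\}$ and returns $\mathcal T\widehat f_A$.

Here $\mathbf K$ is the kernel matrix. With $U=[N]$, this is an adaptive protocol with $BT$ centers. If $U$ is sampled uniformly and shared in full, it is an oblivious protocol with $|U|$ centers.

**Remark 3 (Heterogeneous clients)** The output does not depend on the partition. Its guarantee therefore holds however the pooled sample is assigned to clients.

## 3. Main Results

Let $f_\rho(x)=\mathbb E[y\mid x]$ and let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$. The risk of a protocol is $\mathbb E\|\widehat f-f_\rho\|_\rho^2$. For an operator $Q$, write $Q_\lambda=Q+\lambda I$.

**Definition 4 (Effective dimension)** *Let $Lf=\int K(x,\cdot)f(x)\,d\rho_X(x)$ on $L^2_{\rho_X}$ and $C=\mathbb E[K_x\otimes K_x]$ on $\mathcal H$. Then $\mathcal N(\lambda)$ and $\mathcal N_\infty(\lambda)$ are the mean and the essential supremum of $\langle K_x,C_\lambda^{-1}K_x\rangle$ under $\rho_X$.*

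Fix $r\in(0,1]$, $0<\gamma\le\alpha\le1$ and $R,C_0,C_1\ge1$.

**Assumption 5 (Regularity)** *$f_\rho=L^rg_\rho$ with $\|g_\rho\|_\rho\le R$.*

**Assumption 6 (Capacity)** *$\mathcal N(\lambda)\le C_0\lambda^{-\gamma}$ for all $\lambda>0$.*

**Assumption 7 (Compatibility)** *$\mathcal N_\infty(\lambda)\le C_1\lambda^{-\alpha}$ for all $\lambda>0$.*

Let $\mathcal P$ be the class of distributions that satisfy these assumptions. The exponent $\alpha$ is a property of $(K,\rho_X)$ and does not depend on how centers are sampled. Constants in $\lesssim$, and the threshold $N_0$ below, depend only on $r,\gamma,\alpha,R,C_0,C_1$. Put

$$\beta=\min\{\alpha,2r+\gamma\},\qquad \lambda_N=N^{-\frac1{2r+\gamma}},\qquad
\lambda_*=\begin{cases}(M^{1/\gamma}+n^{1/\beta})^{-1}&\text{for adaptive protocols,}\\ (M+n)^{-1/\beta}&\text{for oblivious protocols.}\end{cases}$$

### 3.1 Existing Results for `DNyström`

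We recall the following for comparison only, with logarithmic and confidence factors suppressed.

**Proposition 8 (Theorem 11 of Li et al., 2023)** *Let $2r+\gamma\ge\alpha$. `DNyström` attains the rate $\lambda_N^{2r}$ if both of the following hold:*

1. *$m\lesssim N^{\frac{2r+\gamma-\alpha}{2r+\gamma}}$;*
2. *$M\gtrsim N^{\frac{\alpha}{2r+\gamma}}$ for uniform sampling, or $M\gtrsim N^{\frac{\gamma}{2r+\gamma}}$ for data-dependent sampling.*

### 3.2 Lower Bounds for All Protocols

**Theorem 9 (Lower bound)** *Let $K$ be the linear kernel on the unit ball of an infinite-dimensional separable Hilbert space, and let $N\ge N_0$. Every adaptive or oblivious protocol with $M$ centers satisfies, with the corresponding $\lambda_*$,*

$$\sup_{\rho\in\mathcal P}\mathbb E\|\widehat f-f_\rho\|_\rho^2\ \gtrsim\ \lambda_N^{2r}+\lambda_*^{2r}\,\ell^{-(2+4r+6r/\gamma)}.$$

**Remark 10 (Shared features)** The adaptive bound remains true if the protocol also sees the values, at all training inputs and at the test input, of $M$ functions in $\mathcal H$ that depend only on the seed. This covers synthetic centers and oblivious linear sketches of the features. The proof includes this case.

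**Remark 11 (Some dependence on $N$ is necessary)** For $h\le n$, a client's product $K(x,x_1)K(x_1,x_2)\cdots K(x_{h-1},x_h)y_h$ is bounded and has mean $(L^hf_\rho)(x)$. Fix $n$ and let $m\to\infty$. A protocol with $M=0$ then recovers $f_\rho-P(L)f_\rho$ for any polynomial $P$ of degree $n$ with $P(0)=1$. The Fejér polynomial

$$P(\sin^2\phi)=\frac{\sin^2((n+1)\phi)}{(n+1)^2\sin^2\phi}$$

satisfies $0\le P(t)\le\min\{1,(n+1)^{-2}t^{-1}\}$, so the limiting risk is at most $R^2(n+1)^{-4r}$. For $\beta>1/2$ this is of smaller order than $n^{-2r/\beta}$. Hence the logarithmic factor in Theorem 9 cannot in general be replaced by a constant, and no argument based only on bias can prove the theorem. By Theorem 9, gaining a fixed power of $n$ requires $\exp(n^{\Omega(1)})$ clients.

The obstruction also occurs for the Gaussian kernel.

**Corollary 12 (Gaussian kernel)** *Let $N\ge N_0$ and $n+M\le\sqrt N$. Let $K(x,x')=\exp(-\|x-x'\|^2/2)$ on the Euclidean unit ball of dimension at least $c(n+M)\ell^3$, where $c$ is a large universal constant. Every adaptive protocol has risk $\gtrsim (n+M)^{-1}\ell^{-7}$ for some $\rho$ with $\|f_\rho\|_K\le1$.*

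### 3.3 Optimal Convergence Rates

**Theorem 13 (Upper bound)** *For every kernel as in Section 2 and $N\ge N_0$, there are an adaptive and an oblivious protocol with $M$ centers that satisfy, with the corresponding $\lambda_*$,*

$$\sup_{\rho\in\mathcal P}\mathbb E\|\widehat f-f_\rho\|_\rho^2\ \lesssim\ \big(\lambda_N^{2r}+\lambda_*^{2r}\big)\,\ell^{\,3+4r/\gamma}.$$

Theorems 9 and 13 identify the minimax risk, in the worst case over kernels, up to powers of $\log N$. The next two statements follow at once and are understood in the same sense.

**Corollary 14 (Necessary and sufficient condition)** *The rate $N^{-2r/(2r+\gamma)}$ is attainable if and only if*

$$m\lesssim N^{\frac{2r+\gamma-\beta}{2r+\gamma}}\qquad\text{or}\qquad M\gtrsim\begin{cases}N^{\frac{\gamma}{2r+\gamma}}&\text{(adaptive)},\\ N^{\frac{\beta}{2r+\gamma}}&\text{(oblivious)}.\end{cases}$$

**Corollary 15 (The case $2r+\gamma\le\alpha$)** *Let $2r+\gamma\le\alpha$. With at most $n^{\gamma/(2r+\gamma)}$ adaptive centers, or at most $n$ oblivious centers, the minimax risk is $n^{-2r/(2r+\gamma)}$, the rate of a single client.*

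In the basic case $r=1/2$, $\gamma=\alpha=1$, the minimax risk is $N^{-1/2}+(n+M)^{-1}$.

### 3.4 Compared with Related Work

**1) Number of partitions.** Earlier limits on $m$ describe when averaged KRR fails. Corollary 14 shows that, without shared inputs, the first condition of Proposition 8 binds every kernel method, with any number of rounds.

**2) Number of centers.** Park et al. (2024) allow any $m$ by using about $N^{1/(2r+\gamma)}$ public inputs, for $r\ge1/2$. On $\mathcal P$ with $\alpha=1$, this exponent is optimal whenever $n$ is polynomially smaller than that number. This does not follow from approximation bounds for $\mathcal H_A$, since our predictors may use all $N$ training points.

**3) Number of kernel evaluations.** The floor comes from the positions of the observed entries and cannot be obtained by counting them. In the basic case with $n=M=N^{0.1}$, it is $N^{-0.1}$. The full kernel matrix of $N^{0.55}$ points has the same order of entries as the view, yet it gives risk $N^{-0.275}$.

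## 4. Conclusion

Up to logarithms, a distributed kernel method can do no better in the worst case than the better of two strategies: learning from the local blocks alone, or learning in the span of the shared centers. Further communication does not change the rate. The exact logarithmic factor remains open. Our hard distributions are high-dimensional and depend on $(N,n,M)$, so they do not exclude better rates for particular low-dimensional kernels.

## Appendix A. Proofs

Section A.1 collects tools. Section A.2 proves a lower bound in a Gaussian experiment, and Section A.3 transfers it to $\mathcal P$. Section A.4 proves the upper bounds. In Sections A.1 and A.2, implied constants are universal.

### A.1 Polynomials, Wishart Matrices and Operators

**Lemma 16** *For $k\ge1$ there are $t_0,\dots,t_k\in[\frac1{4(k+1)^2},1]$, with $t_0$ the smallest, and reals $\omega_0,\dots,\omega_k$ such that*

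$$\sum_s\omega_s=1,\qquad \sum_s\omega_st_s^h=0\quad(1\le h\le k),\qquad \sum_s\omega_s^2\le2 .$$

**Proof** Take the Chebyshev nodes $t_s=\sin^2\phi_s$, where $\phi_s=\frac{(2s+1)\pi}{4(k+1)}$. Then $\sin\phi_0\ge\frac1{2(k+1)}$. Let $\omega_s$ be the value at $0$ of the $s$-th Lagrange basis polynomial. Exactness of interpolation gives the two identities. The points $\cos2\phi_s$ are the zeros of the Chebyshev polynomial $T_{k+1}$, with $|T_{k+1}'(\cos 2\phi_s)|=(k+1)/\sin2\phi_s$, and $T_{k+1}(1)=1$. Hence

$$|\omega_s|=\frac{\sin2\phi_s}{(k+1)(1-\cos2\phi_s)}=\frac{\cot\phi_s}{k+1}\le\frac4{\pi(2s+1)}.$$

Finally, $\sum_{s\ge0}(2s+1)^{-2}=\pi^2/8$. ■

Let $W$ be the Gram matrix of $q$ independent standard Gaussian vectors in $\mathbb R^\nu$, and define

$$S(W)=I-(\nu-q-1)W^{-1}.$$

The density of $W$ is proportional to $(\det W)^{(\nu-q-1)/2}e^{-\operatorname{Tr}W/2}$ on the positive cone. For $\nu\ge q+4$, its extension by zero is $C^1$. Integration by parts gives, for symmetric $\Omega$ and smooth compactly supported $\psi$,

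$$\mathbb E\big[D\psi(W)[\Omega]\big]=\tfrac12\,\mathbb E\big[\psi(W)\operatorname{Tr}(S(W)\Omega)\big].\tag{1}$$

**Lemma 17** *If $p\ge2$ and $\nu\ge c(q+p)$ for a large universal $c$, then*

$$\big(\mathbb E\|W^{-1}\|^{2p}\big)^{\frac1{2p}}\lesssim\frac1\nu,\qquad \big(\mathbb E\|S(W)\|^{p}\big)^{\frac1p}\lesssim\sqrt{\frac{q+p}{\nu}} .$$

**Proof** For the first bound we may assume $q\ge2$, by interlacing. Proposition A.3 of Halko et al. (2011) gives

$$\mathbb P\Big\{\|W^{-1}\|\ge \frac{e^2\nu\,t}{(\nu-q+1)^2}\Big\}\le t^{-(\nu-q+1)/2},$$

and we integrate this tail. Next, with probability at least $1-2e^{-t^2/2}$, all eigenvalues of $W^{1/2}$ lie within $\sqrt q+t$ of $\sqrt\nu$ (Davidson and Szarek, 2001, Theorem II.13). So $\|W-\nu I\|$ has $L^{2p}$ norm $\lesssim\sqrt{\nu(q+p)}$. Apply Hölder's inequality to $S(W)=W^{-1}(W-\nu I+(q+1)I)$. ■

**Lemma 18 (From Proposition 8 of Rudi et al., 2015)** *Let $v_1,\dots,v_B$ be i.i.d. in a separable Hilbert space, with trace class $Q=\mathbb E[v\otimes v]$ and empirical version $\widehat Q$. Suppose that $\langle v,Q_\mu^{-1}v\rangle\le F$ almost surely, where $F\ge1$. There is a universal $c_0$ such that, if $B\ge c_0F\log(4(1+\operatorname{Tr}Q/\mu)/\delta)$, then $Q_\mu\preceq2\widehat Q_\mu$ with probability at least $1-\delta$.*

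The cited result assumes $\mu\le\|Q\|$. For $\mu>\|Q\|$ the conclusion is immediate.

### A.2 Estimates in a Gaussian Experiment

Let $k=2\ell$, let $q,d\ge1$ be integers, and put $\Sigma=\operatorname{diag}(t_0I_d,\dots,t_kI_d)$. Let $\mathcal I\subseteq[N]$ be a fixed set with $|\mathcal I\cap D_j|\le q$ for all $j$. The index $0$ denotes the test point. For $i\in\mathcal I\cup\{0\}$, let

$$z_i=(\Sigma^{1/2}g_i,\ w_i),\qquad g_i=(g_{i,0},\dots,g_{i,k}),\qquad w_i=(w_{i,1},\dots,w_{i,k}),$$

where all blocks are independent $N(0,I_d)$ vectors. We call the $g_{i,s}$ *signal blocks* and the $w_{i,h}$ *mask blocks*. For $i\in\mathcal I$, let

$$y_i=\langle\theta,g_i\rangle+\epsilon_i,\qquad \theta\sim N(0,\tau^2I_{(k+1)d}).$$

The noise has the $C^1$ density $\varphi(t)=2\cos^2(\pi t)\mathbf 1_{|t|\le1/2}$. The vector $\theta$, the noises and the blocks are independent. The scores $\xi_i=\varphi'(\epsilon_i)/\varphi(\epsilon_i)$ satisfy $\mathbb E\xi_i^2=4\pi^2$.

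For $A\subseteq\mathcal I$, let $\mathcal O(A)$ be the view of Definition 1 for the linear kernel and the points $(z_i)_{i\in\mathcal I}$. We enlarge it by the inner products of these points with at most $q$ fixed vectors. The *anchors* are the fixed vectors, the $z_a$ with $a\in A$, and $z_0$. Let $\mathcal O^+(A)$ further contain the inner products of $z_0$ with all points and all anchors.

**Proposition 19** *There is a universal $c_1$ such that the following holds for large $N$, $d\ge c_1q\ell$ and $\tau^2d\le1$. Let $\widehat A\subseteq\mathcal I$ be a random set with $|\widehat A|\le q$, and let $\widehat y\in[-1,1]$. Suppose that each event $\{\widehat A=A\}$ is determined by $\mathcal O(A)$, and that on this event $\widehat y$ is a function of $\mathcal O^+(A)$. Then the error $\Delta=\langle\theta,g_0\rangle-\widehat y$ satisfies $\mathbb E\Delta^2\gtrsim\tau^2d$.*

The proof has four steps. In the first three, $A$ is fixed with $|A|\le q$.

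#### A.2.1 A direction that changes the target

Let $\mathcal V_s\subseteq\mathbb R^d$ be the orthogonal complement of the $s$-th signal blocks of all anchors other than $z_0$. Its dimension $\nu_s\ge d-2q$ is almost surely constant. Let $\bar\theta_s$ and $v_s$ be the projections of $\theta_s$ and $g_{0,s}$ onto $\mathcal V_s$. Define $u=u^A=(u_0,\dots,u_k)$ by

$$u_s=\omega_s\frac{\|\bar\theta_s\|^2v_s-\kappa_s\bar\theta_s}{\Gamma_s},\qquad \kappa_s=\langle v_s,\bar\theta_s\rangle,\qquad \Gamma_s=\|\bar\theta_s\|^2\|v_s\|^2-\kappa_s^2 .$$

Direct calculation gives

$$u_s\in\mathcal V_s,\qquad\langle u_s,\theta_s\rangle=0,\qquad\langle u_s,g_{0,s}\rangle=\omega_s,\tag{2}$$

$$\|u_s\|^2=\omega_s^2\frac{\|\bar\theta_s\|^2}{\Gamma_s},\qquad \operatorname{div}_{\theta_s}u_s=-\omega_s(\nu_s-3)\frac{\kappa_s}{\Gamma_s}.\tag{3}$$

For the last formula, note that the numerator $\|\bar\theta_s\|^2v_s-\kappa_s\bar\theta_s$ has divergence $-(\nu_s-1)\kappa_s$, and its inner product with $\nabla\Gamma_s$ is $-2\kappa_s\Gamma_s$. By (2) and Lemma 16,

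$$\langle u,g_0\rangle=1,\qquad \langle\Sigma^hu,g_0\rangle=0\quad(1\le h\le k).\tag{4}$$

#### A.2.2 A van Trees identity

Given all the $z_i$, the pair $(\theta,y)$ has density

$$P\propto e^{-\|\theta\|^2/2\tau^2}\prod_{i\in\mathcal I}\varphi(y_i-\langle\theta,g_i\rangle).$$

When the $z_i$ and $y$ are fixed, neither $\chi_A=\mathbf 1\{\widehat A=A\}$ nor $\widehat y$ depends on $\theta$. We have $\int\operatorname{div}_\theta(\Delta\,uP)\,d\theta=0$. Indeed, $u_s$ is singular only on a subspace of codimension $\nu_s-1$. At distance $\varrho$ from it, $u_s$ and its divergence are locally $O(\varrho^{-1})$ and $O(\varrho^{-2})$. The flux through a shrinking tube around the subspace therefore vanishes, and $P$ has Gaussian decay at infinity.

Expand the divergence using $\langle u,g_0\rangle=1$ and $\langle u,\theta\rangle=0$. Multiply by $\chi_A$, and integrate over $y$ and the $z_i$. This gives

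$$\mathbb E\chi_A=\mathbb E\big[\chi_A\Delta\,(-\operatorname{div}_\theta u+\xi^\top Xu)\big].\tag{5}$$

Here $X$ has rows $g_i^\top$ and $\xi$ has entries $\xi_i$, for $i\in\mathcal I\setminus A$. The indices in $A$ contribute nothing, by (2). The square integrability needed here follows from the calculations in Section A.2.4, applied to a fixed $A$.

#### A.2.3 Removing the masks one at a time

Decompose each $w_{i,h}$, $i\in\mathcal I\setminus A$, into its projection onto the span of the $h$-th mask blocks of the anchors and a residual. Let $\mathcal G$ be the $\sigma$-field generated by these projections, the anchors, $\theta$ and all $\epsilon_i$. Then $u$ is $\mathcal G$-measurable.

Let $W_{j,h}$ be the Gram matrix of the residuals in block $h$ on client $j$. Given $\mathcal G$, the matrix $X$ is standard Gaussian, and $X$ and all the $W_{j,h}$ are independent. Each $W_{j,h}$ is Wishart, of size at most $q$, with at least $d-2q-1$ degrees of freedom. Put

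$$W_h=\bigoplus_jW_{j,h},\qquad S_h=\bigoplus_jS(W_{j,h}),\qquad G=[X\Sigma X^\top]+\sum_{h=1}^kW_h,$$

where $[\cdot]$ keeps only the diagonal blocks of the clients.

Let $H$ be the $\mathcal G$-measurable matrix whose columns are $\theta$ and, for each anchor, $\Sigma^{1/2}$ times its signal part. The column for $z_0$ is $\Sigma g_0$. Set $\mathcal F=\mathcal G\vee\sigma(XH,G)$. All labels and all inner products with anchors are determined by $\mathcal G$ and $XH$. The remaining inner products within clients are determined by $\mathcal G$ and $G$. Hence $\mathcal O^+(A)$ and $\chi_A\Delta\xi$ are $\mathcal F$-measurable.

**Lemma 20** $\quad\mathbb E[Xu\mid\mathcal F]=\mathbb E[S_1S_2\cdots S_k\,X\Sigma^ku\mid\mathcal F]$.

**Proof** Fix $1\le h\le k$ and let $v=\Sigma^{h-1}u$. Since $\Sigma$ is scalar on each block, (2) and (4) give $H^\top v=0$.

Condition on $\mathcal G$ and $W_1,\dots,W_{h-1}$, and let $\psi=\psi(XH,G)$ be smooth and compactly supported. Moving the row $g_i$ in the direction $v$ leaves $XH$ unchanged. It changes $G$ at the rate

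$$\Omega=\big[\mathbf e_i(X\Sigma v)^\top+(X\Sigma v)\mathbf e_i^\top\big].$$

The same change of $G$ is produced by moving $W_h$ in the direction $\Omega$, and $\Omega$ does not depend on $W_h$. Gaussian integration by parts in $g_i$, followed by (1) for the block of $W_h$ containing $i$, gives

$$\mathbb E[\psi\,\langle g_i,v\rangle]=\mathbb E\big[D_G\psi[\Omega]\big]=\tfrac12\mathbb E[\psi\operatorname{Tr}(S_h\Omega)]=\mathbb E[\psi\,(S_hX\Sigma v)_i].$$

Since $\psi$ and $i$ are arbitrary, with $\mathcal F_h=\mathcal F\vee\sigma(W_1,\dots,W_{h-1})$ we obtain

$$\mathbb E[X\Sigma^{h-1}u\mid\mathcal F_h]=\mathbb E[S_hX\Sigma^hu\mid\mathcal F_h].$$

Multiply on the left by the $\mathcal F_h$-measurable matrix $S_1\cdots S_{h-1}$ and condition on $\mathcal F$. The products are square integrable, because $u,X,S_1,\dots,S_k$ are independent and square integrable. Chaining these equalities over $h=1,\dots,k$ proves the lemma. ■

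#### A.2.4 Adaptive centers

**Proof of Proposition 19.** Substitute Lemma 20 into (5), sum over $A$, and apply the Cauchy–Schwarz inequality. With all objects evaluated at $A=\widehat A$,

$$1\le\|\Delta\|_{L^2}\Big(\|\operatorname{div}_\theta u\|_{L^2}+\|\xi^\top S_1\cdots S_kX\Sigma^ku\|_{L^2}\Big).\tag{6}$$

*Estimate the maxima over $A$.* There are at most $N(N+1)^q\le2^p$ pairs $(A,j)$, where $p=3q\ell$. The $L^p$ norm of a maximum of $2^p$ variables is at most twice their largest $L^p$ norm. Let $\Xi_h=\max_A\|S_h^A\|$. For $c_1$ large enough, Lemma 17 gives

$$\mathbb E\,\Xi_h^2\le\frac14,\qquad \mathbb E\max_A\|\bar\theta_s^A\|^{-2}\lesssim\frac1{\tau^2d}.\tag{7}$$

The second bound uses that $\|\bar\theta_s^A\|^2/\tau^2\sim\chi^2_{\nu_s}$ for each fixed $A$.

*Estimate the divergence.* Let $\mathbb E_0$ integrate over $g_0$ alone. The set $\widehat A$ does not depend on $g_0$. Under $\mathbb E_0$, the variables $\kappa_s/\|\bar\theta_s\|\sim N(0,1)$ and $\Gamma_s/\|\bar\theta_s\|^2\sim\chi^2_{\nu_s-1}$, for $0\le s\le k$, are independent. By (3),

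$$\mathbb E_0\|u\|^2=\sum_s\frac{\omega_s^2}{\nu_s-3}\le\frac4d,\qquad \mathbb E_0(\operatorname{div}_\theta u)^2=\sum_s\frac{\nu_s-3}{\nu_s-5}\,\frac{\omega_s^2}{\|\bar\theta_s\|^2}.$$

Together with (7), this gives $\mathbb E(\operatorname{div}_\theta u)^2\lesssim1/(\tau^2d)$.

*Estimate the score.* Since $\|\Sigma\|\le1$,

$$(\xi^\top S_1\cdots S_kX\Sigma^ku)^2\le\Big(\sum_{i\in\mathcal I}\xi_i^2\Big)\Big(\prod_{h=1}^k\Xi_h^2\Big)\Big(\sum_{i\in\mathcal I}\|g_i\|^2\Big)\|u\|^2 .$$

Only the last factor depends on $g_0$, and $\mathbb E_0$ bounds it by $4/d$. The other factors are mutually independent, because $\Xi_h$ depends only on the $h$-th mask blocks. The expectation is therefore at most

$$4\pi^2N\cdot4^{-k}\cdot N(k+1)d\cdot\frac4d\le\frac{16\pi^2(k+1)}{N^2}\le1$$

for large $N$. As $\tau^2d\le1$, (6) yields $\mathbb E\Delta^2\gtrsim\tau^2d$. ■

### A.3 Proofs of the Lower Bounds

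**Proof of Theorem 9 and Remark 10.** It suffices to take $R=C_0=C_1=1$.

*The centralized term.* Let $d=\lceil\lambda_N^{-\gamma}\rceil$ and $\sigma=d^{-1/\gamma}$. Let $x$ be uniform on $\{\sqrt{d\sigma}\,\mathbf e_a:a\le d\}$. Then

$$\mathcal N(\mu)=\mathcal N_\infty(\mu)=\frac{d\sigma}{\sigma+\mu}\le\min\{\mu^{-\gamma},\mu^{-\alpha}\}.$$

Take labels in $\{-1,1\}$ with mean $\pm\eta$ at each atom, where $\eta=\sigma^r/4$. All $2^d$ sign patterns belong to $\mathcal P$. The samples under two neighboring patterns have Kullback–Leibler divergence at most $3N\eta^2/d\le3/16$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk $\gtrsim\eta^2\gtrsim\lambda_N^{2r}$ for every estimator.

It remains to prove the second term when $\lambda:=\lambda_*\in[\lambda_N,1]$.

*Parameters.* Set $k=2\ell$ and

$$p_0=\lambda^{\beta-\gamma},\quad q=\lceil6\lambda^{-\gamma}\ell\rceil,\quad d=\lceil c_1q\ell\rceil,\quad d_*=(2k+1)d,\quad\sigma=(8d_*)^{-1/\gamma},$$

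$$\Theta^2=\frac{(\sigma t_0/2)^{2r}}{50\,p_0\ell},\qquad\tau^2=\frac{\Theta^2}{4(k+1)d}.$$

Then $p_0\le1$ and $\lambda\ell^{-3/\gamma}\lesssim\sigma\le\lambda$. The inequalities $\beta\le\alpha$ and $\beta\le2r+\gamma$ give, respectively,

$$8d_*\sigma^\alpha=\sigma^{\alpha-\gamma}\le p_0,\qquad\Theta^2\le\frac1{50\ell}.\tag{8}$$

Since $t_0\gtrsim\ell^{-2}$, we also have

$$p_0\tau^2d\gtrsim\lambda^{2r}\ell^{-(2+4r+6r/\gamma)}.\tag{9}$$

*The hard distributions.* Draw $g,w,z,\epsilon$ as in Section A.2, and draw $b\sim\mathrm{Bernoulli}(p_0)$ independently. For $\|\theta\|\le\Theta$, let $\rho_\theta$ be the law of

$$x=b\mathbf 1_{\mathcal E}\sqrt{\sigma/p_0}\;z\in\mathbb R^{d_*},\qquad y=b\mathbf 1_{\mathcal E}\langle\theta,g\rangle+\epsilon,$$

where $\mathcal E=\{\|(g,w)\|^2\le4d_*,\ |\langle\theta,g\rangle|\le1/2\}$. The bound $\mathbb P\{\chi^2_\nu>4\nu\}\le e^{-0.8\nu}$ and (8) give $\mathbb P(\mathcal E^c)\le3N^{-6}$ for large $N$.

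We check that $\rho_\theta\in\mathcal P$. Clearly $|y|\le1$, and $\|x\|^2\le4d_*\sigma/p_0\le1$ by (8). For any unit vector $v$,

$$\mathbb E\big[\mathbf 1_{\mathcal E^c}\langle v,(g,w)\rangle^2\big]\le\sqrt{3\mathbb P(\mathcal E^c)}\le\tfrac12 .$$

Hence $\frac12\sigma\Lambda\preceq C\preceq\sigma\Lambda$ on $\mathbb R^{d_*}$, where $\Lambda=\operatorname{diag}(\Sigma,I)$. For all $\mu>0$, it follows that

$$\mathcal N(\mu)\le d_*\min\{1,\sigma/\mu\}\le\mu^{-\gamma},\qquad\mathcal N_\infty(\mu)\le\frac{8d_*}{p_0}\min\{1,\sigma/\mu\}\le\mu^{-\alpha}.$$

The regression function is linear in $x$, so it lies in the range of $L$. The nonzero eigenvalues of $L$ are at least $\sigma t_0/2$, and $\|f_\rho\|_\rho^2\le p_0\Theta^2\le(\sigma t_0/2)^{2r}$. This verifies Assumption 5.

*Reduction to the Gaussian experiment.* Clip the predictions to $[-1,1]$, which does not increase the risk. Extend the rules of the protocol measurably to arbitrary real arrays. Draw $\theta\sim N(0,\tau^2I)$ and run the protocol on the untruncated data

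$$x_i=b_i\sqrt{\sigma/p_0}\,z_i,\qquad y_i=b_i\langle\theta,g_i\rangle+\epsilon_i .$$

Let $\Delta$ be its error at the test input $\sqrt{\sigma/p_0}\,z_0$. Let $\mathcal B$ be the event that $\|\theta\|>\Theta$ or that $\mathcal E$ fails for one of the $N+1$ points. Then $\mathbb P(\mathcal B)\le N^{-4}$ for large $N$. Outside $\mathcal B$, the truncated and untruncated runs coincide. A test input has $b=1$ with probability $p_0$, and $\mathbb E\Delta^4\lesssim1$. Therefore

$$\sup_{\rho\in\mathcal P}\mathbb E\|\widehat f-f_\rho\|_\rho^2\ge p_0\,\mathbb E[\Delta^2\mathbf 1_{\mathcal B^c}]\ge p_0\big(\mathbb E\Delta^2-O(N^{-2})\big).\tag{10}$$

Let $\mathcal I=\{i:b_i=1\}$, and let $\widehat A$ be the set of chosen centers that lie in $\mathcal I$.

- Each $|\mathcal I\cap D_j|$ is binomial with mean $p_0n\le\lambda^{-\gamma}$.
- For an adaptive protocol, $|\widehat A|\le M\le\lambda^{-\gamma}\le q$.
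- For an oblivious protocol, given the seed, $|\widehat A|$ is binomial with mean at most $p_0M\le\lambda^{-\gamma}$.

A binomial variable with mean at most $q/6$ exceeds $q$ with probability at most $2^{-q}\le N^{-6}$. So all these counts are at most $q$ on an event of probability at least $1/2$ that depends only on the seed and the $b_i$.

On this event, condition on the seed, the $b_i$ and the labels outside $\mathcal I$. Inputs outside $\mathcal I$ are zero, so sharing them reveals nothing. To decide whether $\widehat A=A$, run the protocol until it ends or requests an index in $\mathcal I\setminus A$. This uses only $\mathcal O(A)$. The functions in Remark 10 are linear and supply at most $M\le q$ fixed vectors.

Proposition 19 thus applies and gives $\mathbb E\Delta^2\gtrsim\tau^2d$. Since $\lambda^{2r}\ge1/N$, (9) shows that $\tau^2d$ dominates $N^{-2}$ for large $N$. Combining (9) and (10) completes the proof. ■

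**Proof of Corollary 12.** Use the distributions $\rho_\theta$ with $r=1/2$ and $\gamma=\alpha=1$. Then $\lambda_*=(n+M)^{-1}\ge\lambda_N$ and $d_*\lesssim(n+M)\ell^3$. Each regression function is $\langle v,x\rangle$ with $\|v\|^2\le p_0\Theta^2/(\sigma t_0)\le1$.

Multiply each label by $e^{-\|x\|^2/2}$. The new regression function $\langle v,x\rangle e^{-\|x\|^2/2}$ has norm $\|v\|$ in the Gaussian kernel space, by the expansion

$$K(x,x')=e^{-\|x\|^2/2}e^{-\|x'\|^2/2}\sum_{j\ge0}\frac{\langle x,x'\rangle^j}{j!}.$$

The view for the linear kernel contains all the norms, so it determines the Gaussian view with the new labels. A linear-kernel protocol can therefore simulate the Gaussian one and multiply its prediction by $e^{\|x\|^2/2}$. This increases the risk by at most a factor $e$. Now apply the lower bound just proved for the family $\rho_\theta$. ■

### A.4 Proofs of the Upper Bounds

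Let $f_\lambda=C_\lambda^{-1}\mathbb E[yK_x]$. By Assumption 5 and the polar decomposition of the inclusion $\mathcal H\to L^2_{\rho_X}$, we have $f_\lambda=C^{r+1/2}C_\lambda^{-1}h$ for some $h$ with $\|h\|_K\le R$. Spectral calculus gives

$$\|f_\lambda-f_\rho\|_\rho\le R\lambda^r,\qquad\text{and}\qquad\|f_\lambda\|_K\le R\lambda^{r-1/2}\ \text{ if }r\le1/2.\tag{11}$$

Below, $\lambda\in[\lambda_N,1]$. Thus $\log(1/\lambda)\lesssim\ell$ and $1/N\le\lambda^{-\gamma}/N\le\lambda^{2r}$. We write $\widehat C_U$ for the empirical covariance on an index set $U$. The constants $c_2,c_3,c_4$ are sufficiently large.

**Lemma 21 (DKRR)** *If $n\ge c_2\lambda^{-\alpha}\ell$, then the clipped average of the local KRR estimators $\widehat f_j$ has risk $\lesssim\lambda^{2r}$.*

**Proof** By Lemma 18, with probability at least $1-1/N$ we have $C_\lambda\preceq2\widehat C_{D_j,\lambda}$ for all $j$. This event depends only on the inputs, and on it $\|C^{1/2}\widehat C_{D_j,\lambda}^{-1}C_\lambda^{1/2}\|\le2$. Write $\widehat f_j-f_\lambda=\widehat C_{D_j,\lambda}^{-1}(\eta_j+\zeta_j)$, where

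$$\eta_j=\frac1n\sum_{i\in D_j}(y_i-f_\rho(x_i))K_{x_i},\qquad\zeta_j=\frac1n\sum_{i\in D_j}(f_\rho-f_\lambda)(x_i)K_{x_i}-\lambda f_\lambda .$$

Both are centered averages, so

$$\mathbb E\|C_\lambda^{-1/2}\eta_j\|_K^2\le\frac{\mathcal N(\lambda)}n,\qquad\mathbb E\|C_\lambda^{-1/2}\zeta_j\|_K^2\le\frac{\mathcal N_\infty(\lambda)R^2\lambda^{2r}}n\lesssim\lambda^{2r}.$$

Given the inputs, the $\eta_j$ are independent and centered. They contribute $\lesssim\mathcal N(\lambda)/N$ to the risk of the average. By convexity, the $\zeta_j$ contribute $\lesssim\lambda^{2r}$. After clipping, the exceptional event contributes at most $4/N$. Conclude with (11). ■

**Lemma 22 (Algorithm 1)** *Let $U$ be independent of the data. Take $B=\lceil c_3\lambda^{-\gamma}\ell\rceil$ and $T=\lceil\log_2(1/\lambda)\rceil+1$, so that $M_0:=BT\le c_4\lambda^{-\gamma}\ell^2$. Suppose that either*

*(a) $|U|\ge c_2\lambda^{-\alpha}\ell$, or*

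*(b) $U=[N]$ and $r\le1/2$.*

*Then Algorithm 1 has risk $\lesssim\lambda^{2r}\ell^3$.*

**Proof** *Estimate the residual covariance.* Let $P_t$ be the projection onto the span of the centers after round $t$, and put $Q^{(t)}=(I-P_t)\widehat C_U(I-P_t)$. Let $J=\lceil2C_0\lambda^{-\gamma}\rceil$.

Given the past, the normalized residual vectors sampled in round $t$ are i.i.d. with second moment $Q^{(t-1)}/\operatorname{Tr}Q^{(t-1)}$. They lie in the range of $P_t$. Lemma 18 with $\mu=1/(2J)$ and $F=2J$ gives, with probability at least $1-N^{-2}$,

$$\|Q^{(t)}\|\le\frac{\operatorname{Tr}Q^{(t-1)}}{2J}.\tag{12}$$

This also holds if all residuals vanish.

Let $\Pi$ be the spectral projection of $C$ on $[\lambda,\infty)$. Its rank is at most $2\mathcal N(\lambda)\le J$. Put $V=|U|^{-1}\sum_{i\in U}\|(I-\Pi)K_{x_i}\|_K^2$. The eigenvalues of $Q^{(t)}$ are dominated by those of $\widehat C_U$, whose sum beyond the $J$-th is at most $V$. If (12) holds in every round, then

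$$\operatorname{Tr}Q^{(t)}\le J\|Q^{(t)}\|+V\le\tfrac12\operatorname{Tr}Q^{(t-1)}+V.$$

Consequently $\operatorname{Tr}Q^{(T-1)}\le\lambda+2V$, and

$$\|Q^{(T)}\|\le\bar\mu:=\lambda+V/J.$$

Since $I-\Pi\preceq2\lambda C_\lambda^{-1}$, each term of $V$ has mean at most $\lambda J$ and is bounded by $2\lambda\mathcal N_\infty(\lambda)$. Thus $\mathbb E\bar\mu\le2\lambda$. In case (a), we also have $\mathbb E\bar\mu^2\lesssim\lambda^2$.

*Estimate the Nyström error.* Let $\|\cdot\|_N$ be the empirical norm on all inputs, and put $f^\perp=(I-P_T)f_\lambda$. Let $\mathcal E$ be the event that (12) holds in every round and, in case (a), that $C\preceq2\widehat C_U+\lambda I$. It depends only on the seed and the inputs in $U$, and $\mathbb P(\mathcal E^c)\lesssim1/N$.

In case (b), on $\mathcal E$ we have $\|f^\perp\|_N^2\le\bar\mu\|f^\perp\|_K^2$. In case (a), on $\mathcal E$ we have $\|(I-P_T)C(I-P_T)\|\le3\bar\mu$. Averaging over the inputs outside $U$ then bounds $\|f^\perp\|_N^2$ by $3\bar\mu\|f^\perp\|_K^2$.

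If $r\le1/2$, (11) gives $\|f^\perp\|_K^2\le R^2\lambda^{2r-1}$. If $r>1/2$, we are in case (a), and the Cordes inequality gives

$$\|f^\perp\|_K\le R\|(I-P_T)C^{r-1/2}\|\le R\|(I-P_T)C^{1/2}\|^{2r-1}\le R(3\bar\mu)^{r-1/2}.$$

In all cases, the moment bounds on $\bar\mu$ yield $\mathbb E[\mathbf 1_{\mathcal E}\|f^\perp\|_N^2]\lesssim\lambda^{2r}$. Choosing $f=P_Tf_\lambda$ on $\mathcal E$ and $f=0$ otherwise, we get

$$\mathbb E\min_{f\in\mathcal H_A}\|f-f_\rho\|_N^2\lesssim\lambda^{2r}.$$

*Estimate the sample variance.* The centers do not depend on the labels, and least squares projects the labels onto a space of dimension at most $M_0$. Hence $\mathbb E\|\widehat f_A-f_\rho\|_N^2\lesssim\lambda^{2r}+M_0/N$.

*Pass to the population norm.* We use the following bound from Györfi et al. (2002, Theorem 11.2 and the proof of Theorem 11.3). Consider a fixed linear space of dimension at most $M_0$ and $N'$ i.i.d. inputs. With probability at least $1-\delta$, every $f$ in the space satisfies

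$$\|\mathcal Tf-f_\rho\|_\rho^2\le8\|\mathcal Tf-f_\rho\|_{N'}^2+c\,\frac{(M_0+1)\log(2N')+\log(1/\delta)}{N'},$$

where $c$ is universal.

We may assume $M_0\le N/2$, since otherwise the lemma is trivial. For each fixed index set $A$ of size at most $M_0$, condition on its inputs and apply the bound to the remaining ones, with $\delta=(N+1)^{-M_0-1}$. A union bound over $A$, as in sample compression arguments, gives

$$\mathbb E\|\mathcal T\widehat f_A-f_\rho\|_\rho^2\lesssim\mathbb E\|\widehat f_A-f_\rho\|_N^2+\frac{M_0\ell}N\lesssim\lambda^{2r}\ell^3.\qquad ■$$

**Proof of Theorem 13.** Whenever a value of $\lambda$ below exceeds $1$, output zero, which has risk at most $1\le\lambda^{2r}$.

*No centers.* If $\beta=\alpha$, apply Lemma 21 with $\lambda=\max\{\lambda_N,(c_2\ell/n)^{1/\alpha}\}$. Otherwise $\beta=2r+\gamma<1$, so $r<1/2$. Let one client run Algorithm 1 on its own sample. Lemma 22(b), with $n$ in place of $N$, gives risk $\lesssim n^{-2r/\beta}\ell^3$; for bounded $n$ this is trivial.

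*Adaptive centers, $M\ge1$.* Apply Lemma 22 with $U=[N]$ and $\lambda=\max\{\lambda_N,(c_4\ell^2/M)^{1/\gamma}\}$, so that $M_0\le M$. Case (b) applies if $r\le1/2$. If $r>1/2$, then $\alpha<2r+\gamma$, and case (a) applies for large $N$.

*Oblivious centers, $M\ge1$.* Share a uniformly chosen set $U$ of size $M$. If $\beta=\alpha$, apply Lemma 22(a) with $\lambda=\max\{\lambda_N,(c_2\ell/M)^{1/\alpha}\}$. Otherwise, run Algorithm 1 on the $M$ shared examples alone. Lemma 22(b) gives risk $\lesssim M^{-2r/\beta}\ell^3$.

For each type of protocol, choose the better of the guarantees with and without centers. This gives the stated bound. ■
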